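\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Sharp Capacity Threshold for Online Power Cost Management with Fixed Battery Wear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center can lower its electricity bill by cycling a battery, but every recharge and discharge causes wear. We study the basic model of Urgaonkar, Urgaonkar, Neely and Sivasubramaniam. It has a lossless battery of usable capacity $K$, per-slot recharge and discharge limits $R$ and $D$, a fixed cost per operation (which we take to be positive), and a finite-state i.i.d.\ workload and price process. Their guarantee requires $K>R+D$. We show that $R+D$ is a sharp threshold for all online algorithms. For every $K<R+D$, no online algorithm, even one that knows the statistics, can guarantee a positive fraction of the time average savings of a clairvoyant controller with the same battery. With at most $n$ states, the worst case fraction is $\Theta(1/n)$. At $K=R+D$, the fraction jumps to exactly $1/2$. For every $K\ge R+D$, we also find the exact best guarantee relative to the capacity-free relaxation on which the original analysis rests. It is attained without prior knowledge of the statistics and without any bound on marginal prices.
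\end{abstract}

\section{Introduction}

The batteries that protect a data center from outages can also move its electricity purchases from expensive slots to cheap ones. Urgaonkar, Urgaonkar, Neely and Sivasubramaniam \cite{UUNS} gave an online algorithm for this purpose. Their model accounts for wear by charging a fixed amount for each recharge or discharge, however small. Let $K$ be the usable capacity, and let $R$ and $D$ be the largest recharge and discharge in one slot. For i.i.d.\ inputs, they prove that the time average cost of their algorithm exceeds that of any policy, even a clairvoyant one, by at most
\begin{equation}
\frac{(\chi_{min}-C_{min})\max[R,D]^2}{2(K-R-D)}.
\label{eq:old}
\end{equation}
Here $C_{min}$ is the lowest unit price and $\chi_{min}$ bounds the marginal price.

This requires $K>R+D$, and the bound diverges as $K$ decreases to $R+D$. The requirement looks like a feature of the proof, which sets aside one slot of charge at each end of the battery. One might expect a better algorithm to degrade gradually as the battery shrinks. Indeed, with convex bills and no wear cost, a quarter of the clairvoyant savings can be obtained online at every capacity (Sec.~\ref{sec:algproof}).

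We show that fixed wear costs change the answer. For finite-state i.i.d.\ inputs and any positive wear costs, we prove the following.

\begin{enumerate}
\item For every $K<R+D$, the fraction of the clairvoyant savings that can be guaranteed online is \emph{zero}. This holds with known statistics and with unit prices that do not depend on the power drawn. With at most $n$ states, the worst case fraction is $\Theta(1/n)$. For such prices, it is $\gamma^{1\pm o(1)}$ against clairvoyant policies that earn a normalized margin of at least $\gamma$ per operation, as $\gamma\to0$.

\item At $K=R+D$, the fraction is \emph{exactly $1/2$}. It also tends to $1/2$ as $K$ decreases to $R+D$.

\item The proof of (\ref{eq:old}) compares with a relaxation that ignores the capacity. For every $K\ge R+D$, the best guarantee against this benchmark is \emph{exactly} $1/(1+\ell_{R,D}(K-R-D))$, where $\ell_{R,D}$ is the loss ratio of an explicit random walk. An algorithm that is not given the statistics attains it. Its additive gap is below (\ref{eq:old}) for all parameter values.
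\end{enumerate}

For $K>R+D$, our answer is exact for the relaxed benchmark. For the clairvoyant benchmark we only obtain bounds.

The reason for the threshold is that a fixed cost makes partial operations unprofitable when margins are thin. If $K<R+D$, there are charge levels at which neither a full recharge nor a full discharge fits. We arrange the available amounts so that a controller can avoid these levels only by committing to a particular future opportunity before it appears.

\section{Related Work}

The closest work is \cite{UUNS}. Qin et al.\ \cite{QCYR} extend its approach to lossy storage with convex costs. They also obtain additive bounds and also assume $K>R+D$. Chau et al.\ \cite{CZC} give competitive ratios for the total cost under adversarial inputs. Our impossibility results concern the savings under a known i.i.d.\ law.

A second line of work compares online and clairvoyant traders who buy and sell one unit at a time. Correa et al.\ \cite{Correa} prove a tight ratio of $1/2$ for i.i.d.\ prices. Azar et al.\ \cite{Azar} show that $1/2$ remains achievable, up to an additive constant, with transaction fees. Aggarwal et al.\ \cite{AGWZ} treat larger inventories with different buying and selling prices, and Anunrojwong et al.\ \cite{STARS} determine regret rates when the capacity is proportional to the horizon. For a stationary market with room for $j$ units, Cohen \cite{Cohen} obtains a tight guarantee against the uncapacitated benchmark by balancing purchases and sales, which makes the inventory uniform on $j+1$ levels. The resulting factor $j/(j+1)$ also appears in \cite{Faghih,Kessel}. With unit trades, some trade is feasible at every inventory level, so the obstruction studied here does not arise. To our knowledge, neither the threshold nor the exact guarantee for operations of unequal sizes was known.

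We use several existing ideas. Executing each decision of a relaxed solution with the same probability is the principle of online contention resolution \cite{Alaei,FSZ}. At $K=R+D$, the charge level under our algorithm is an oscillating random walk, and the density in Lemma~\ref{lem:gate} reduces to its known invariant density \cite{Borovkov,Vysotsky}. Lemma~\ref{lem:loss} is a convex ordering argument of a standard kind \cite{MS}. Our hard instance uses Behrend's construction \cite{Behrend}.

\section{Basic Model}

\subsection{Workload and Cost Model}

Time is slotted. At the start of slot $t$, the controller observes $\omega(t)=(W(t),S(t))$, where $W(t)\in[0,P_{peak}]$ is the workload and $S(t)$ selects the tariff. The pairs $\omega(t)$ are i.i.d.\ on a finite set, with probabilities $p_\omega>0$. The two coordinates may be dependent. We exclude the cases $W\equiv0$ and $W\equiv P_{peak}$, in which the battery can never discharge or never recharge.

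Drawing $P\in[0,P_{peak}]$ from the grid costs $P\,C(S,P)$. The unit price $C(S,\cdot)$ is finite, non-negative and non-decreasing, and it is known once $S$ is observed. We call the tariff \emph{flat} if $C$ does not depend on $P$.

\subsection{Battery Model}

In the notation of \cite{UUNS}, $K=Y_{max}-Y_{min}$, $R=R_{max}$ and $D=D_{max}$. All three are positive, and without loss of generality $\max[R,D]\le P_{peak}$. Let $y(t)$ be the charge above $Y_{min}$. In state $\omega=(W,S)$, the controller chooses a \emph{move}
\[
x\in I_\omega=\big[-\min[D,W],\ \min[R,P_{peak}-W]\big]
\]
and draws $W+x$ from the grid. The level must satisfy
\begin{equation}
y(t+1)=y(t)+x(t)\in[0,K].
\label{eq:level}
\end{equation}
A non-zero move is an \emph{operation}. It incurs the wear cost $C_{rc}>0$ if $x>0$, and $C_{dc}>0$ if $x<0$. The saving relative to leaving the battery idle is
\begin{align*}
g(\omega,x)={}&W\,C(S,W)-(W+x)\,C(S,W+x)\\
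&-C_{rc}1_{\{x>0\}}-C_{dc}1_{\{x<0\}}.
\end{align*}
This function is bounded, and $g(\omega,0)=0$.

We regard $K,R,D,P_{peak},C_{rc},C_{dc}$ as fixed. An \emph{instance} consists of the states, their probabilities, the tariff and the initial level.

In any instance, a controller can \emph{steer} the battery to a target level by moving toward it as far as possible in each slot. Some state permits recharging and some state permits discharging. Hence the expected time and cost of steering are bounded by a constant of the instance.

\section{Control Objective}

The objective is
\begin{align*}
\textbf{P1}:\ \text{Maximize:}\ &\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\, g(\omega(t),x(t))\\
\text{Subject to:}\ &x(t)\in I_{\omega(t)}\text{ and (\ref{eq:level})}.
\end{align*}
Let $G_{opt}$ be the supremum over \emph{clairvoyant} policies, which see the whole state sequence. Let $G_{on}$ be the supremum over \emph{online} policies, which know the instance and may randomize, but see only past and present states.

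A \emph{rule} assigns to each $\omega$ a distribution for a move $X\in I_\omega$. It is \emph{balanced} if $\E X=0$. The relaxation used in \cite{UUNS} is
\[
\textbf{P2}:\ \text{Maximize } \E\, g(\omega,X)\text{ over balanced rules}.
\]
Denote its supremum by $\hat G=\hat G(p)$.

\begin{lem} (Relaxation)
\label{lem:relax}
We have $0\le G_{on}\le G_{opt}\le\hat G$. If $p^j\to p$, then $\liminf_j\hat G(p^j)\ge\hat G(p)$.
\end{lem}

\begin{IEEEproof}
For distributions near $p$, the two rules that always choose the upper or the lower endpoint of $I_\omega$ have means of opposite signs, bounded away from zero. Mixing with one of them turns a rule of mean $o(1)$ into a balanced rule and changes its value by $o(1)$. This proves the second claim. By (\ref{eq:level}), averaging any policy over $T$ slots gives a rule with $|\E X|\le K/T$. Hence $G_{opt}\le\hat G$. The other inequalities are immediate.
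\end{IEEEproof}

The best possible guarantees against the two benchmarks are
\[
\rho(K)=\inf\frac{G_{on}}{G_{opt}},\qquad \hat\rho(K)=\inf\frac{G_{on}}{\hat G},
\]
where each infimum is over instances with a positive denominator. Thus $\hat\rho\le\rho$.

To state their values, let $X$ be bounded, with $\E X=0$ and $\E|X|>0$. Consider a walk on an interval of length $s\ge0$ that adds an independent copy of $X$ in each step and is then clipped to the interval. This is a Feller chain on a compact set, so it has a stationary law. Let $L$ be the signed amount removed by clipping in a stationary step. The \emph{loss ratio} is
\[
\ell_X(s)=\E|L|\,/\,\E|X|.
\]
We write $\ell_{a,b}(s)$ when $X$ equals $a$ with probability $b/(a+b)$ and $-b$ otherwise.

\begin{lem} (Loss Ratio)
\label{lem:loss}
The value $\ell_X(s)$ does not depend on the choice of stationary law. Further:
\begin{enumerate}
\item If $-D\le X\le R$, then $\ell_X(s)\le\ell_{R,D}(s)$.
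\item $\ell_{a,b}(s)$ is jointly continuous for $a,b>0$ and $s\ge0$.
\item $\ell_{R,D}(0)=1$, and $\ell_{R,D}(s)\le(R+D)/(2s)$ for $s>0$.
\item $\ell_{R,R}(jR)=1/(j+1)$ for integers $j\ge0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{thm} (Capacity Threshold)
\label{thm:main}
Let $s=K-R-D$ and $k=\lceil(R+D)/\min[R,D]\rceil$.
\begin{enumerate}
\item If $s<0$, then $\rho(K)=\hat\rho(K)=0$.
\item If $s\ge0$, then
\[
\rho(K)\ \ge\ \hat\rho(K)=\frac1{1+\ell_{R,D}(s)}.
\]
\item If $0\le s<(R+D)/k$, then
\[
\rho(K)\le\frac1{2-ks/(R+D)}.
\]
\end{enumerate}
In particular, $\rho(R+D)=\hat\rho(R+D)=1/2$. These statements remain true if only flat tariffs are allowed.
\end{thm}

Part 1 is proved in Sec.~\ref{sec:small}, the guarantee in part 2 in Sec.~\ref{sec:alg}, and the rest in Sec.~\ref{sec:tight}.

Table~\ref{tab:values} uses the rate limits of the examples in \cite{UUNS}. When $R=D$ and $K=jR$ for an integer $j\ge1$, we get $\hat\rho=(j-1)/j$, compared with $j/(j+1)$ for unit trades. In this case, unequal operation sizes cost exactly one unit of capacity.

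\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$K$ & below $20$ & $20$ & $30$ & $40$ & $50$ & $100$\\ \hline
$\hat\rho(K)$ & $0$ & $1/2$ & $2/3$ & $3/4$ & $4/5$ & $9/10$\\ \hline
\end{tabular}
\caption{Best guaranteed fraction of $\hat G$ for $R=D=10$.}
\label{tab:values}
\end{table}

\section{Batteries Below the Threshold}
\label{sec:small}

\subsection{Offers}

All our hard instances are built from one kind of state. An \emph{offer} has a non-zero \emph{size} $d\in[-D,R]$ and a \emph{premium} $v\ge0$. It is the state with the following workload and flat price:
\begin{align*}
d>0:&\quad W=P_{peak}-d, && C=\lambda-(C_{rc}+v)/d,\\
d<0:&\quad W=|d|, && C=\lambda+(C_{dc}+v)/|d|.
\end{align*}
The constant $\lambda$ is common to all offers and is large enough to make all prices positive. The controller may still choose any move in $I_\omega$. The \emph{error} of an operation $x$ on this offer is $|x-d|$. Let
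\[
\theta=\min[C_{rc},C_{dc}]\,/\max[R,D].
\]

\begin{lem} (Cost of Errors)
\label{lem:offer}
In an instance made of offers, the total saving over any finite horizon is at most
\[
\lambda K+\sum_{\text{operations}}\big(v-\theta|x-d|\big).
\]
If all errors are zero, the saving equals the sum of the premiums minus $\lambda$ times the change in level.
\end{lem}

\begin{IEEEproof}
Suppose $d>0$. For $0<x\le d$,
\[
g+\lambda x=v-(C_{rc}+v)(d-x)/d\le v-\theta|x-d|,
\]
with equality at $x=d$. For $x<0$,
\[
g+\lambda x\le-\theta|x|-C_{dc}\le-\theta|x-d|.
\]
The case $d<0$ is symmetric. The terms $\lambda x$ telescope by (\ref{eq:level}).
\end{IEEEproof}

\subsection{The Hard Instance}
\label{sec:hard}

For intuition, let $R=D=K$, and take small generic numbers $\epsilon_1,\ldots,\epsilon_m>0$. Recharges of size $K-\epsilon_i$ and a discharge of size $K$ are offered often, with no premium. Discharges of size $K-2\epsilon_i$ are offered rarely and carry a premium. Premium $i$ can be collected without error along the cycle
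\[
0\ \to\ K-\epsilon_i\ \to\ \epsilon_i\ \to\ K\ \to\ 0.
\]
The index $i$ has to be chosen in the first step, before the rare offer is seen. We now build cycles with this property for any $K<R+D$.

\emph{An integer cycle.} Let $R'=\min[R,K]$ and $D'=\min[D,K]$, so that $R'+D'>K$. Take a large prime $M$, and set $N=M-1$ and $u=K/N$. Choose integers $A,B$ such that
\[
A+B=M,\quad (A+1)u\le R',\quad (B+1)u\le D',\quad A\nmid N.
\]
The inequalities allow an interval of values of $A$ of length $N(R'+D'-K)/K-3$, while $N$ has at most $2\sqrt N$ positive divisors. So a choice exists for large $M$. It satisfies $2\le A,B\le N-1$. We fix $M,A,B$ from now on.

At each point of $\{0,\ldots,N\}$, exactly one of the steps $+A$ and $-B$ stays in this set. The resulting map is addition of $A$ modulo $M$, which is a single cycle with $B$ up steps and $A$ down steps. Call its part from $0$ to $N$ the \emph{ascent}, and its part from $N$ to $0$ the \emph{descent}.

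Let the ascent have $r$ up steps and $q$ down steps. Then $rA-qB=N$, and $q\ge1$ because $A\nmid N$. The descent has $r'=B-r$ up steps and $q'=A-q$ down steps, and $rq'-qr'=N$. Define
\[
\eta=\frac{u}{4M+4},\qquad a=Au+\frac{q'\eta}{N},\qquad b=Bu+\frac{r'\eta}{N}.
\]
Then
\begin{equation}
ra-qb=K+\eta,\qquad r'a-q'b=-K.
\label{eq:legs}
\end{equation}
With steps $a$ and $-b$, the descent exactly spans the battery and the ascent overshoots by $\eta$.

\emph{The offers.} Take integers $0=\xi_1<\cdots<\xi_m\le H$ such that
\begin{equation}
\xi_{i_1}+\cdots+\xi_{i_r}=r\xi_i\ \Longrightarrow\ i_1=\cdots=i_r=i.
\label{eq:behrend}
\end{equation}
Behrend's construction gives such a set with
\begin{equation}
m\ge H\exp\big(-O(\sqrt{\log H})\big),
\label{eq:size}
\end{equation}
as recalled in Appendix B. By passing to subsets, every $m$ is possible. Put $Q=2rH+1$ and $\tau=\eta/Q$. The instance has the following $2m+1$ offers, where $1\le i\le m$.
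\begin{itemize}
\item \emph{Ordinary} offers of sizes $a_i=a-\xi_i\tau$ and $-b$, with premium $0$.
\item \emph{Special} offers of sizes $-b_i=-b-(Q-r\xi_i)\tau$, with premium $v=\theta\tau/(2M+1)$.
\end{itemize}
Every size is within $2\eta$ of $Au$ or $-Bu$, and so lies in $[-D,R]$. Each special offer has a small probability $\delta$. The ordinary offers share the remaining probability equally. The initial level is $0$.

The next lemma holds for every feasible trajectory, from any level.

\begin{lem} (Commitment)
\label{lem:commit}
Suppose $2M+1$ consecutive operations have total error less than $\tau$, and the middle one is on the special offer $-b_i$. Then the last earlier operation on an offer of positive size was on $a_i$.
\end{lem}

\begin{IEEEproof}
Label each operation $+A$ or $-B$ according to the sign of its offer. Over any run of these operations, $u$ times the sum of the labels differs from the true change in level by less than $(2M+1)2\eta+\tau<u$. The true change is at most $Nu$ in absolute value. Hence the sum of the labels over any run is at most $N$ in absolute value.

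The partial sums of the labels therefore fit in a translate of $\{0,\ldots,N\}$, so they follow the integer cycle. An ascent and an adjacent descent have $M$ steps in total. Thus the window contains the whole ascent or descent in which the middle operation lies, as well as its two neighbors.

Define the \emph{deficit} of an offer to be $\xi_j$ for $a_j$, zero for $-b$, and $Q-r\xi_j$ for $-b_j$. Deficits are non-negative integers, and those of special offers are at least $rH+1>Q/2$.

Consider a descent in the window, with total deficit $\Xi$ and total error $e<\tau$. By (\ref{eq:legs}), it changes the level by at most $-K-\Xi\tau+e$. The change is at least $-K$, so $\Xi=0$. The descent thus contains no special offer, starts at a level of at least $K-e$, and ends at a level of at most $e$.

It follows that the middle operation lies in an ascent. Let $\Xi$ now be the total deficit of this ascent. Let $e_2$ be its error, and let $e_1,e_3$ be the errors of the adjacent descents. The change in level over the ascent lies in $[K-e_1-e_3,K]$. By (\ref{eq:legs}), it is also within $e_2$ of $K+(Q-\Xi)\tau$. Since $e_1+e_2+e_3<\tau$, we get $\Xi=Q$.

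Two special offers would give a deficit above $Q$. So $-b_i$ is the only one in the ascent, and the deficits of the $r$ up steps add up to $r\xi_i$. By (\ref{eq:behrend}), all these steps use $a_i$. The claim follows because an ascent begins with an up step.
\end{IEEEproof}

\subsection{Performance Theorem}

The premium in this instance is small, and it is natural to ask how small it must be. Consider a flat tariff whose highest and lowest prices differ by $\Delta$. We say that a clairvoyant policy has \emph{savings $G$ and margin at least $\gamma$} if its expected average saving converges to $G>0$, and the limit superior of its expected number of operations per slot is at most $G/(\gamma\Delta(R+D))$.

\begin{thm} (Online Savings Below the Threshold)
\label{thm:small}
Suppose $K<R+D$.
\begin{enumerate}
\item For every $m\ge1$, some flat instance with $2m+1$ states has $G_{opt}>0$ and $G_{on}\le 2G_{opt}/m$.
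\item For every sufficiently small $\gamma>0$, some flat instance has a clairvoyant policy with savings $G$ and margin at least $\gamma$, while
\[
G_{on}\le\gamma\exp\big(O(\sqrt{\log(1/\gamma)})\big)\,G.
\]
The implied constant depends only on the fixed parameters.
\end{enumerate}
Conversely, the following hold for every $K$.
\begin{enumerate}
\setcounter{enumi}{2}
\item Every instance with $n$ states has $G_{on}\ge G_{opt}/n$.
\item If a flat instance has a clairvoyant policy with savings $G$ and margin at least $\gamma$, then $G_{on}\ge\gamma G/4$.
\end{enumerate}
\end{thm}

Part 1 implies Theorem~\ref{thm:main} part 1.

\subsection{Proof of Theorem \ref{thm:small}}

\begin{IEEEproof} (Theorem \ref{thm:small} part 1)
Use the instance of Sec.~\ref{sec:hard}, and consider an online policy over $T$ slots. Call an operation on $-b_i$ \emph{matched} if the last earlier operation on an offer of positive size was on $a_i$. In each slot, the past singles out at most one special offer that could be matched. This offer arrives with probability $\delta$. Hence the expected number of matched operations is at most $\delta T$.

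Let $e$ be the total error over the horizon. By Lemma~\ref{lem:commit}, an unmatched special operation is either among the first or last $M$ operations, or is the middle of a window with error at least $\tau$. Each operation belongs to at most $2M+1$ windows. So there are at most $2M+(2M+1)e/\tau$ unmatched special operations, and their premiums total at most $2Mv+\theta e$. By Lemma~\ref{lem:offer}, the expected total saving is at most $\lambda K+2Mv+v\delta T$. Therefore
\begin{equation}
G_{on}\le v\delta.
\label{eq:online}
\end{equation}

We next construct a clairvoyant policy. Define \emph{cycle $i$} as follows. Its ascent uses $a_i$ for every up step, $-b_i$ for the first down step, and $-b$ for the other down steps. Its descent uses $a_1=a$ and $-b$. All operations have zero error. By (\ref{eq:legs}), the ascent goes from $0$ to exactly $K$, and the descent returns to exactly $0$. Every other level visited is within $2M\eta<u$ of some $ju$ with $1\le j\le N-1$. The cycle is therefore feasible, and it saves $v$ in $M$ operations.

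Call the gap between two successive special slots \emph{rich} if it can be cut into $2M$ blocks, each containing every ordinary offer. The gaps are i.i.d., and the probability $\sigma$ that a gap is rich tends to $1$ as $\delta\to0$.

Whenever both gaps around an offer $-b_i$ are rich, the policy executes cycle $i$. It performs the steps before $-b_i$ in the last $M$ blocks of the earlier gap. It performs the remaining steps in the first $M$ blocks of the later gap. Different cycles do not overlap. By the law of large numbers, the savings of this policy are $G=mv\delta\sigma^2$. Choose $\delta$ so that $\sigma^2\ge1/2$. Then (\ref{eq:online}) gives $G_{on}\le2G/m\le 2G_{opt}/m$.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:small} part 2)
All offer sizes have absolute value at least $u$, and $v\le\theta\eta$. Hence $\Delta$ is bounded independently of $H$. The policy above has margin
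\[
\frac{v}{M\Delta(R+D)}\ge\frac{c_1}{H},
\]
where $c_1>0$ depends only on the fixed parameters. Take $H=\lfloor c_1/\gamma\rfloor$, and combine $G_{on}\le2G/m$ with (\ref{eq:size}).
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:small} parts 3 and 4)
See Appendix C.
\end{IEEEproof}

\section{Optimal Control Algorithm}
\label{sec:alg}

Assume from now on that $s=K-R-D\ge0$. Given a balanced rule, the \emph{gate} draws a proposal $X$ from the rule in each slot and acts as follows.
\begin{itemize}
\item If $X>0$ and $y(t)\le K-R$, it executes $X$.
\item If $X<0$ and $y(t)\ge D$, it executes $X$.
\item Otherwise, it leaves the battery idle.
\end{itemize}
These decisions are always feasible. A proposal is never shortened, which is why no convexity is needed.

\begin{lem} (Invariant Density)
\label{lem:gate}
Suppose $\E|X|>0$, and let $c=1/(1+\ell_X(s))$. The level under the gate has an invariant probability density $\pi$ under which
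\[
\Prob\{y\le K-R\}=\Prob\{y\ge D\}=c.
\]
Started from $\pi$, the gate has expected saving $c\,\E g(\omega,X)$ in every slot.
\end{lem}

\begin{IEEEproof}
Let $\bar x=\E X^+=\E X^-$. Let $Z$ be a stationary position of the clipped walk on $[D,K-R]$, independent of $X$. Define
\begin{align*}
f_+(y)&=\Prob\{Z\le y<Z+X\}/\bar x,\\
f_-(y)&=\Prob\{Z+X\le y<Z\}/\bar x.
\end{align*}
Let $U_+$ and $U_-$ have densities $\Prob\{X>t\}/\bar x$ and $\Prob\{X<-t\}/\bar x$ on $t>0$, with $Z,U_+,U_-$ independent. Then $f_+$ is the density of $Z+U_+$ and vanishes outside $[D,K]$. Similarly, $f_-$ is the density of $Z-U_-$ and vanishes outside $[0,K-R]$.

For $D\le y<K-R$, clipping does not affect whether $Z+X\le y$. Stationarity gives $\Prob\{Z+X\le y\}=\Prob\{Z\le y\}$, and so $f_+(y)=f_-(y)$. The mean amounts clipped at the two ends are equal because $\E X=0$. Therefore
\[
\int_{K-R}^Kf_+(y)\,dy=\int_0^Df_-(y)\,dy=\ell_X(s).
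\]
It follows that $\pi=c\max[f_+,f_-]$ is a probability density. Almost everywhere, it equals $cf_-$ on $[0,K-R]$ and $cf_+$ on $[D,K]$. This gives the two stated probabilities.

For a smooth function $h$,
\begin{align*}
\E[(h(y+X)-h(y))1_{\{X>0\}}]&=\bar x\,\E h'(y+U_+),\\
\E[(h(y+X)-h(y))1_{\{X<0\}}]&=-\bar x\,\E h'(y-U_-).
\end{align*}
Under $\pi$, the expected change of $h(y(t))$ in one slot is thus
\[
c\bar x\,\big[\E h'(Z-U_-+U_+)-\E h'(Z+U_+-U_-)\big]=0.
\]
Hence $\pi$ is invariant. The level is independent of the current pair $(\omega,X)$, so each non-zero proposal is executed with probability $c$. This gives the expected saving.
\end{IEEEproof}

\subsection{Operating Without the Statistics}

The algorithm idles in slot $0$ and then works in frames $j=1,2,\ldots$. Frame $j$ has three steps.
\begin{enumerate}
\item Let $p^j$ be the empirical distribution of the first $j$ states. Choose a rule that is balanced for $p^j$ and has value at least $\max[0,\hat G(p^j)-1/j]$ under $p^j$. Let it propose $0$ in states outside the support of $p^j$.
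\item Draw a target from the density of Lemma~\ref{lem:gate}, computed for this rule and $p^j$. Steer the battery to the target. Skip this step if the rule always proposes $0$.
\item Run the gate for $T_j=\lceil j^{1/4}\rceil$ slots.
\end{enumerate}

\subsection{Performance Theorem}

\begin{thm} (Algorithm Performance)
\label{thm:alg}
Suppose $s=K-R-D\ge0$. Let $G$ be the limit inferior of the algorithm's expected average saving. In every instance:
\begin{enumerate}
\item $G\ge\hat G/(1+\ell_{R,D}(s))$.
\item If all difference quotients of $P\mapsto P\,C(S,P)$ are at most $\chi_{min}$, as assumed in \cite{UUNS}, then
\begin{equation}
\hat G-G\le\frac{(\chi_{min}-C_{min})RD}{2s+R+D}.
\label{eq:new}
\end{equation}
\end{enumerate}
\end{thm}

The bound (\ref{eq:new}) is smaller than (\ref{eq:old}) and stays finite at $s=0$. Part 1 also covers tariffs with jumps, for which no finite $\chi_{min}$ exists. Unlike the algorithm of \cite{UUNS}, ours stores an estimate of the distribution, and we claim only its long-run performance.

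\subsection{Proof of Theorem \ref{thm:alg}}
\label{sec:algproof}

\begin{IEEEproof} (Theorem \ref{thm:alg} part 1)
Let $c^*=1/(1+\ell_{R,D}(s))$, and condition on $p^j$. If the states in step 3 had law $p^j$, Lemmas~\ref{lem:loss} and \ref{lem:gate} would give an expected saving of at least $c^*(\hat G(p^j)-1/j)$ per slot. The true states can be coupled to agree with such states, except with probability at most $T_j\|p^j-p\|_1$. Also, $\E\|p^j-p\|_1=O(j^{-1/2})$. Since $g$ is bounded, frame $j$ has expected saving at least
\[
T_j\big[c^*\,\E\hat G(p^j)-O(j^{-1/4})\big]-O(1).
\]
By Lemma~\ref{lem:relax} and Fatou's lemma, this is at least $T_j(c^*\hat G-o(1))$.

For a horizon $T$, let $J$ be the largest index with $T_1+\cdots+T_J\le T$. Frame $J$ ends at a time whose expected distance from $T$ is $O(J+T_{J+1})=o(T)$. Summing over the first $J$ frames proves the claim.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:alg} part 2)
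Since $C$ is non-decreasing, the difference quotients of $P\,C(S,P)$ are at least $C_{min}$. Hence $g(\omega,x)\le\chi_{min}x^--C_{min}x^+$. Any balanced rule satisfies $\bar x/R+\bar x/D\le1$, and so
\[
\hat G\le(\chi_{min}-C_{min})\frac{RD}{R+D}.
\]
By Lemma~\ref{lem:loss}, $1-c^*\le(R+D)/(2s+R+D)$. Multiplying these bounds gives (\ref{eq:new}).
\end{IEEEproof}

The gate also shows that the collapse in Sec.~\ref{sec:small} needs non-convexity. Suppose the wear costs are zero and $P\,C(S,P)$ is convex, with $K$ arbitrary. We may reduce $R$ and $D$ to at most $K$ without changing \textbf{P1}. Halving every move of a balanced rule retains at least half its value, because $g(\omega,\cdot)$ is concave and vanishes at $0$. Lemma~\ref{lem:gate} now applies with limits $K/2$ and $K/2$, and gives $G_{on}\ge G_{opt}/4$.

\section{Tightness At and Above the Threshold}
\label{sec:tight}

Fix offers of sizes $d_i$, probabilities $p_i$ and premiums $\epsilon v_i$, where $v_i\in\{0,1\}$. A \emph{stationary system} consists of a probability measure $\pi$ on $[0,K]$ and non-negative measures $\pi_i\le\pi$, such that $\pi_i$ is concentrated on $\{y:y+d_i\in[0,K]\}$ and
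\begin{equation}
\sum_ip_i\int[h(y+d_i)-h(y)]\,d\pi_i(y)=0
\label{eq:stat}
\end{equation}
for all bounded Borel functions $h$. The measure $\pi_i$ records the levels at which offer $i$ is taken in full. We write $|\pi_i|$ for its mass.

\begin{lem} (Small Premiums)
\label{lem:limit}
Some stationary system satisfies
\[
\limsup_{\epsilon\to0}\,G_{on}/\epsilon\le\sum_ip_iv_i|\pi_i|.
\]
\end{lem}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

In both proofs below, $a\in(0,R]$ and $b\in(0,D]$ are close to $R$ and $D$, and $a/b$ is irrational. We use the fact that a finite measure on a circle that is invariant under an irrational rotation is uniform.

\begin{IEEEproof} (Theorem \ref{thm:main} part 2)
Theorem~\ref{thm:alg} gives the lower bound on $\hat\rho$. For the upper bound, offer size $a$ with probability $b/(a+b)$ and size $-b$ otherwise, both with premium $\epsilon$. Taking every offer in full is a balanced rule, so $\hat G\ge\epsilon$.

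Let $(\pi,\pi_a,\pi_b)$ be a stationary system. Applying (\ref{eq:stat}) to $h(y)=y$ on $[0,K]$ shows that $\pi_a$ and $\pi_b$ have the same mass $c$. We claim that
\begin{equation}
c\le\frac1{1+\ell},\qquad\text{where }\ell=\ell_{a,b}(K-a-b).
\label{eq:claim}
\end{equation}
We may assume $c>0$. Let $\varphi(y)$ be the probability that the unclipped walk with these steps, started at $y$, first leaves $[b,K-a]$ on the upper side. Then $\varphi=0$ below $b$, $\varphi=1$ above $K-a$, and
\begin{equation}
(a+b)\varphi(y)=b\varphi(y+a)+a\varphi(y-b)
\label{eq:harm}
\end{equation}
for $y\in[b,K-a]$. Define $h$ on $[0,K]$ by $h=0$ on $[0,a+b)$ and
\[
h(y+a)=h(y-b)+(a+b)\varphi(y),\quad y\in[b,K-a].
\]
For a feasible move $d\in\{a,-b\}$ from level $y$, put
\[
\Psi(y,d)=d\,\varphi(y)-h(y+d)+h(y).
\]
For $y\in[b,K-a]$, the definition of $h$ gives $\Psi(y,a)=\Psi(y,-b)$. Together with (\ref{eq:harm}), it also gives $\Psi(y-b,a)=\Psi(y+a,-b)$. By the first identity, $\Psi$ does not depend on the move. By the second, it depends on the level only modulo $a+b$. Let $\bar\Psi$ be its uniform average on this circle.

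Both moves rotate the circle by $a$. By (\ref{eq:stat}), the image of $(b\pi_a+a\pi_b)/(a+b)$ on the circle is invariant under this rotation. It is therefore uniform, with mass $c$. We integrate $\Psi$ against this measure and use (\ref{eq:stat}) to remove the terms in $h$:
\[
\frac{ab}{a+b}\Big[\int\varphi\,d\pi_a-\int\varphi\,d\pi_b\Big]=c\,\bar\Psi.
\]
Thus $c^{-1}[\int\varphi\,d\pi_b-\int\varphi\,d\pi_a]$ has the same value for every stationary system with $c>0$.

We evaluate it for the gate with limits $a$ and $b$. By the proof of Lemma~\ref{lem:gate}, the normalized measures $\pi_a/c$ and $\pi_b/c$ of this system have densities $f_-$ and $f_+$. The common value is therefore $\int\varphi\,(f_+-f_-)=\ell$. For an arbitrary stationary system, we conclude that
\[
1\ge\int(1-\varphi)\,d\pi_a+\int\varphi\,d\pi_b=c(1+\ell).
\]
This proves (\ref{eq:claim}). Lemma~\ref{lem:limit} now gives $\hat\rho(K)\le1/(1+\ell)$. Let $(a,b)\to(R,D)$ and use the continuity in Lemma~\ref{lem:loss}.
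\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:main} part 3)
Let $w=(a+b)/k\le\min[R,D]$ and $\beta=(K-a-b)/w$. For $(a,b)$ close to $(R,D)$, we have $0\le\beta<1$. Use special offers of sizes $a$ and $-b$, each with premium $\epsilon$ and probability $\delta$. Ordinary offers of sizes $w$ and $-w$, with premium $0$, share the remaining probability equally.

Suppose the gap before a special slot contains each ordinary offer at least $K/w$ times. A clairvoyant policy can then take the special offer without error. Before an offer $a$, it discharges in steps of $w$ until $y\le K-a$. Before an offer $-b$, it recharges in steps of $w$ until $y\ge b$. These steps are feasible because $K-a\ge w$ and $b+w\le K$. Hence $G_{opt}\ge2\delta\epsilon(1-o(1))$ as $\delta\to0$, uniformly in $\epsilon$.

Now take any stationary system, and let $|\pi_a|+|\pi_b|=2c$. Apply (\ref{eq:stat}) to functions of period $w$. The ordinary offers drop out, and $a\equiv-b$ modulo $w$. Since $a/w$ is irrational, the image of $\pi_a+\pi_b$ modulo $w$ is uniform.

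Let $\mathcal J$ be the set of levels congruent modulo $w$ to a point of $[b,K-a]$. It carries a fraction $\beta$ of $\pi_a+\pi_b$. On $\mathcal J$, we have $\pi\ge(\pi_a+\pi_b)/2$. Outside $\mathcal J$, only one special offer is feasible at each level, so $\pi\ge\pi_a+\pi_b$. Therefore
\[
1\ge c\beta+2c(1-\beta)=c(2-\beta).
\]
By Lemma~\ref{lem:limit}, $\limsup_{\epsilon\to0}G_{on}/\epsilon\le2\delta/(2-\beta)$. Let $\epsilon\to0$, then $\delta\to0$, and finally $(a,b)\to(R,D)$.
\end{IEEEproof}

\section{Conclusions and Future Work}

For i.i.d.\ inputs and positive fixed wear costs, the capacity condition of \cite{UUNS} marks the point at which online control can guarantee a share of the clairvoyant savings. The share is zero below $R+D$ and one half at $R+D$. From there on, a gate with two thresholds attains the best guarantee against the relaxed benchmark.

The collapse concerns batteries that are small relative to what can be moved in a slot, and our examples have thin margins. Theorem~\ref{thm:small} shows that thin margins are necessary under flat tariffs, and it determines the exponent of the dependence.

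Three questions remain open: (i) the exact value of $\rho(K)$ for $K>R+D$, (ii) whether the subpolynomial factor in Theorem~\ref{thm:small} part 2 can be removed, and (iii) how the threshold changes when some work may be postponed, as in the extended model of \cite{UUNS}.

\section*{Appendix A - Proof of Lemma \ref{lem:loss}}

Define
\[
F_T(x_1,\ldots,x_T)=\min_{z'_0,\ldots,z'_T\in[0,s]}\ \sum_{t=1}^T|z'_{t-1}+x_t-z'_t|.
\]
Let $z_t$ be the clipped walk on $[0,s]$ with steps $x_t$, and let $L_t$ be the clipped amounts. For any sequence $z'_t\in[0,s]$,
\begin{align*}
|L_t|+|z_t-z'_t|&=|z_{t-1}+x_t-z'_t|\\
&\le|z_{t-1}-z'_{t-1}|+|z'_{t-1}+x_t-z'_t|.
\end{align*}
Summing gives $F_T\le\sum_t|L_t|\le F_T+s$. So every stationary law has $\E|L|=\lim_T\E F_T/T$.

For part 1, define $\tilde X$ as follows. If $X>0$, let it be $R$ with probability $X/R$. If $X<0$, let it be $-D$ with probability $|X|/D$. In all other cases, let it be $0$. Then $\E[\tilde X\mid X]=X$ and $\E|\tilde X|=\E|X|$. The function $F_T$ is convex, being a partial minimum of a jointly convex function. Jensen's inequality gives $\ell_X(s)\le\ell_{\tilde X}(s)$. Deleting the zero steps does not change the loss ratio, so $\ell_{\tilde X}(s)=\ell_{R,D}(s)$.

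For part 2, $F_T$ is $1$-Lipschitz in each $x_t$. It is $T$-Lipschitz in $s$, as is seen by truncating the $z'_t$ to the shorter interval. Coupling the steps for nearby pairs $(a,b)$ now gives continuity.

For part 3, $L=X$ when $s=0$. For $s>0$, center the interval at $0$, and let $Z,Z'$ be successive stationary positions. Then $(Z+X)^2=(Z')^2+s|L|+L^2$, so $s\,\E|L|\le\E X^2$. For the two-point law, $\E X^2=RD$ and $\E|X|=2RD/(R+D)$.

For part 4, the uniform law on $\{0,R,\ldots,jR\}$ is stationary. Under it, a step is clipped in full with probability $1/(j+1)$ and is otherwise not clipped.

\section*{Appendix B - Proof of Bound (\ref{eq:size})}

This is the construction of \cite{Behrend}. For large $H$, let $j=\lceil\sqrt{\log H}\rceil$ and $h=\lfloor H^{1/j}/r\rfloor$. Consider the integers with $j$ digits in base $rh$, all digits lying in $\{0,\ldots,h-1\}$. They are less than $H$. Some value of the sum of squared digits is shared by at least
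\[
\frac{h^j}{jh^2}\ge\frac{H}{j\,(2r)^jH^{2/j}}=H\exp\big(-O(\sqrt{\log H})\big)
\]
of them. Adding $r$ such integers causes no carries. A point on a sphere is an average of $r$ points on that sphere only if they all equal it. This gives (\ref{eq:behrend}), which is preserved when we subtract the smallest element.

\section*{Appendix C - Proof of Theorem \ref{thm:small}, parts 3 and 4}

For part 3, fix a clairvoyant policy and a horizon $T$, and let $\Gamma_T$ be its expected total saving. An online controller samples a fictitious state sequence and lists the operations that this policy makes in the first $T$ slots. It performs them in order, each time waiting for a real slot with the same state. It then steers back to the initial level, idles for one slot, and repeats.

The list has at most $Tp_\omega$ operations in state $\omega$ in expectation, and each takes $1/p_\omega$ slots on average. A round therefore has expected length at most $nT+O(1)$ and expected saving at least $\Gamma_T-O(1)$. The renewal reward theorem gives $G_{on}\ge\limsup_T\Gamma_T/(nT)$. This proves part 3.

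A variant applies to a policy whose non-zero moves lie in a fixed set of $J$ values. Let $f(\omega,x)$ be its expected number of operations $x$ in state $\omega$ over $T$ slots, and let $f(x)=\sum_\omega f(\omega,x)$. While waiting to perform $x$, accept a real slot in state $\omega$ with probability $f(\omega,x)/(Tp_\omega)\le1$. The mean wait is $T/f(x)$, and the accepted state has law $f(\cdot,x)/f(x)$. The list takes at most $JT$ slots and saves $\Gamma_T$, both in expectation. Hence
\begin{equation}
G_{on}\ge\limsup_T\Gamma_T/(JT).
\label{eq:replay}
\end{equation}

For part 4, we round the given policy to multiples of $\zeta=\gamma(R+D)/2$. Let $y_t,x_t$ be its levels and moves. The new policy has levels $y'_t$ and moves $x'_t$, with $y'_0=y_0$. If $x_t>0$, it uses
\[
x'_t=\zeta\big\lfloor\min[x_t,(y_{t+1}-y'_t)^+]/\zeta\big\rfloor.
\]
It treats $x_t<0$ symmetrically and idles if $x_t=0$. Then $x'_t$ lies between $0$ and $x_t$, and $y'_{t+1}$ lies between $y'_t$ and $y_{t+1}$. So the new policy is feasible and pays no additional wear cost.

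Let $e_t=y_t-y'_t$. We claim that every operation satisfies
\begin{equation}
|x_t-x'_t|\le|e_t|-|e_{t+1}|+2\zeta.
\label{eq:round}
\end{equation}
Take $x_t>0$, so that $e_{t+1}=e_t+|x_t-x'_t|$. If $e_t\ge0$, then $|x_t-x'_t|<\zeta$. If $e_t<0$, then $e_{t+1}<\zeta$. Each case gives (\ref{eq:round}), and $x_t<0$ is symmetric.

Suppose the original policy makes $\nu_T$ operations in $T$ slots. Summing (\ref{eq:round}) gives $\sum_t|x_t-x'_t|\le2\zeta\nu_T$. Let $C_t$ be the price in slot $t$, and let $\bar C$ be the midpoint of the price range. Rounding lowers the total saving by at most
\[
\sum_t(\bar C-C_t)(x_t-x'_t)-\bar Ce_T\le\Delta\zeta\nu_T+\bar CK.
\]
By the margin assumption, the expectation of this is at most $GT/2+o(T)$. The rounded policy has at most $(R+D)/\zeta=2/\gamma$ distinct non-zero moves. Thus (\ref{eq:replay}) gives $G_{on}\ge\gamma G/4$.

\section*{Appendix D - Proof of Lemma \ref{lem:limit}}

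Use one value of $\lambda$ for all $\epsilon\le1$, and take $\epsilon_j\to0$ along which the limit superior is approached. Choose an online policy and a horizon $T_j\ge j/\epsilon_j$ with expected average saving at least $G_{on}-\epsilon_j/j$.

Let $t$ be uniform on $\{0,\ldots,T_j-1\}$. Let $\pi^j$ be the law of $y(t)$, and define
\[
\pi^j_i(\cdot)=\Prob\{y(t)\in\cdot\,,\ \omega(t)=i,\ x(t)\ne0\}/p_i.
\]
The policy is online, so $\omega(t)$ is independent of $y(t)$. Hence $\pi_i^j\le\pi^j$. Let $e_j$ be the expected error per slot. Lemma~\ref{lem:offer} gives
\begin{equation}
\frac{G_{on}}{\epsilon_j}+\frac{\theta e_j}{\epsilon_j}\le\sum_ip_iv_i|\pi^j_i|+\frac{1+\lambda K}{j}.
\label{eq:limit}
\end{equation}
Since $G_{on}\ge0$, we get $e_j\to0$.

Pass to a subsequence along which all these measures converge weakly on $[0,K]$. The masses converge, and the limits satisfy $\pi_i\le\pi$. For a bounded $1$-Lipschitz function $h$ on the real line, telescoping $h(y(t+1))-h(y(t))$ gives
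\[
\Big|\sum_ip_i\int[h(y+d_i)-h(y)]\,d\pi^j_i\Big|\le e_j+\frac K{T_j}.
\]
So the limits satisfy (\ref{eq:stat}) for such $h$. This is an equality between two finite measures, so it extends to all bounded Borel $h$. Taking $h$ to be the indicator of the complement of $[0,K]$ shows that each $\pi_i$ is concentrated on feasible levels. The lemma now follows from (\ref{eq:limit}).

\begin{thebibliography}{99}

\bibitem{UUNS} R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, ``Optimal power cost management using stored energy in data centers,'' in \emph{Proc. ACM SIGMETRICS}, 2011. arXiv:1103.3099.

\bibitem{QCYR} J. Qin, Y. Chow, J. Yang, and R. Rajagopal, ``Online modified greedy algorithm for storage control under uncertainty,'' arXiv:1405.7789, 2014.

\bibitem{CZC} C.-K. Chau, G. Zhang, and M. Chen, ``Cost minimizing online algorithms for energy storage management with worst-case guarantee,'' arXiv:1511.07559, 2015.

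\bibitem{Correa} J. Correa, A. Cristi, P. D\"utting, M. Hajiaghayi, J. Olkowski, and K. Schewior, ``Trading prophets,'' arXiv:2305.15566, 2023.

\bibitem{Azar} Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, ``Trading prophets with initial capital,'' arXiv:2510.16516, 2025.

\bibitem{AGWZ} G. Aggarwal, A. Gupta, Y. Wang, and M. Zhao, ``Asymmetric trading prophets,'' arXiv:2607.01516, 2026.

\bibitem{STARS} J. Anunrojwong, A. Kumar, and R. Kumar, ``Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage,'' arXiv:2610.07285, 2026.

\bibitem{Cohen} I. R. Cohen, ``Balanced posted prices in stationary two-sided markets,'' arXiv:2610.31153, 2026.

\bibitem{Faghih} A. Faghih, M. Roozbehani, and M. A. Dahleh, ``On the economic value and price-responsiveness of ramp-constrained storage,'' arXiv:1211.1696, 2012.

\bibitem{Kessel} K. Kessel, A. Saberi, A. Shameli, and D. Wajc, ``The stationary prophet inequality problem,'' arXiv:2107.10516, 2021.

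\bibitem{Alaei} S. Alaei, ``Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers,'' \emph{SIAM J. Comput.}, vol. 43, 2014.

\bibitem{FSZ} M. Feldman, O. Svensson, and R. Zenklusen, ``Online contention resolution schemes,'' in \emph{Proc. ACM-SIAM SODA}, 2016.

\bibitem{Borovkov} A. A. Borovkov, ``A limit distribution for an oscillating random walk,'' \emph{Theory Probab. Appl.}, vol. 25, 1981.

\bibitem{Vysotsky} V. Vysotsky, ``Stationary switching random walks,'' arXiv:2403.04620, 2024.

\bibitem{MS} A. M\"uller and D. Stoyan, \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem{Behrend} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 32, pp. 331--332, 1946.

\end{thebibliography}

\end{document}
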